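# How Small Can a Data-Driven Uncertainty Set for a Mean–Variance Constraint Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marandi, Ben-Tal, den Hertog and Melenberg protect a mean–variance constraint in $n$ variables by a confidence ellipsoid of radius about $n/\sqrt2$ standard errors. We ask how far this set can shrink if, with prescribed confidence, the robust constraint must still imply the true one for all decisions. We assume i.i.d. data with finite fourth moments and nonsingular covariance, and work in the large-sample limit. Radius $\sqrt{2n}+O(\sqrt{\log n})$ suffices for every such distribution, once the matrix of the ellipsoid is moved one third of the way toward its normal-theory value. Without this change the statement is false. For normal data the constant $\sqrt2$ is optimal, and we prove a sharp lower bound for sets of arbitrary shape. For uniformly sub-Gaussian data, radius $(1+\varepsilon)\sqrt{2n}$ suffices whenever $n$ and the number of observations per variable tend to infinity. The main tool is an inequality for Gaussian processes whose increments are bounded by an indefinite quadratic form.

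## 1 Introduction

The coefficients of an optimization model are often estimated from data. Consider the constraint

$$q(y)+c\le 0,\qquad q(y):=y^T\Sigma y+\mu^Ty, \tag{1}$$

where $y\in\mathbb R^n$ is the decision, and $\mu$ and $\Sigma$ are the mean and covariance of a random vector observed $N$ times. Robust Optimization imposes (1) for all $(\mu,\Sigma)$ in a set computed from the observations. We call the set *safe* if the resulting worst-case value is at least $q(y)$ for every $y$. Every robust feasible solution is then truly feasible, whatever the objective and the other constraints are.

The authors of [16, Section 6] intersect a chi-square confidence ellipsoid for $(\mu,\Sigma)$ with the condition $\Sigma\succeq0$, and derive an exact semi-definite robust counterpart. There are $n(n+3)/2$ parameters, so the radius grows linearly in $n$. Their portfolio experiment indicates that the set is conservative: with 30 assets, a nominal confidence level of 2% gives the computed portfolio a 95% guarantee.

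It is known that useful uncertainty sets need not be confidence regions. The author of [11] shows this in a Bayesian setting. In [7], one degree of freedom suffices asymptotically for a bound on the optimal value, under regularity conditions. Closest to our question is [14], which obtains a guarantee for all decisions from the supremum of a Gaussian process. That radius depends on the distribution and must be estimated for each problem. Covering arguments, as in [8], give the order of such suprema but not the constant.

For the covariance matrix alone, the author of [18, Theorem 3.1] bounds the relative underestimate by $7h\sqrt{(n+2\ln(2/\alpha))/N}$ at confidence $1-\alpha$. Here $h^2$ bounds the kurtosis of all linear forms, and $N$ is arbitrary. The comparison theorems in [19] reduce eigenvalue bounds to a Gaussian matrix that depends on the distribution. We know of no earlier result that identifies the worst distribution or the sharp constant.

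We make four contributions. First, we prove an inequality of Sudakov–Fernique type for indefinite quadratic forms, in which only the number of positive squares matters.

Second, we show that radius $\sqrt{2n}+O(\sqrt{\log n})$ is safe as $N\to\infty$, under finite fourth moments, after a simple change in the shape of the ellipsoid. No change is needed if the original ellipsoid is nondegenerate, third central moments vanish, and all kurtoses are at least three. For uniformly sub-Gaussian data we obtain the same leading term for the modified ellipsoid when $n\to\infty$ and $N/n\to\infty$. In these regimes the constant $7$ above becomes $2/\sqrt3$.

Third, we prove matching large-sample lower bounds for normal data, including one for every data-driven set.

Fourth, we construct distributions for which the unmodified ellipsoid fails with radius $\sqrt{2.16\,n}$.

Section 2 fixes notation. Sections 3–6 contain the four contributions in this order, and Section 7 returns to portfolio choice. Two proofs are deferred to the appendix.

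## 2 Preliminaries

Throughout, $x\in\mathbb R^n$ has finite fourth moments, mean $\mu$ and covariance $\Sigma\succ0$. The sample $x_1,\dots,x_N$ is i.i.d., and a hat means that moments are replaced by those of the empirical distribution. We fix $\alpha\in(0,1)$. As in [16], $\operatorname{svec}$ is the vectorization of symmetric matrices that preserves the trace inner product. Put

$$f_y=y^T(x-\mu),\qquad m_k(y)=\mathbb Ef_y^k,\qquad \theta=\binom{\mu}{\operatorname{svec}\Sigma},\qquad \beta(y)=\binom{y}{\operatorname{svec}(yy^T)}.$$

Then $q(y)=\theta^T\beta(y)$, and $\theta$ has $d=n(n+3)/2$ components.

Let $V$ be the covariance matrix of $\big(x-\mu,\operatorname{svec}((x-\mu)(x-\mu)^T)\big)$. By the central limit theorem, $\sqrt N(\theta-\hat\theta)$ converges in distribution to $Z\sim N(0,V)$. Equivalently, let $\mathbb G$ be the centered Gaussian process on polynomials $\phi(x)$ of degree at most two that is linear in $\phi$ and has $\operatorname{Var}\mathbb G(\phi)=\operatorname{Var}\phi$. Then $Z^T\beta(y)=\mathbb G(f_y^2+f_y)$.

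We use three further matrices.

- $V_0$ is the value of $V$ for the normal distribution with covariance $\Sigma$. Its quadratic form at $(y,\operatorname{svec}W)$ is $y^T\Sigma y+2\operatorname{tr}(W\Sigma W\Sigma)$.
- $V_1=\frac23V+\frac13V_0$.
- $V_2$ is block diagonal. Its mean block is $\frac12\Sigma$, and its covariance block is that of $V_1$.

All three are positive definite. For $\beta=\beta(y)$ we have

$$\beta^TV\beta=m_4-m_2^2+2m_3+m_2,\qquad \beta^TV_1\beta=\tfrac23m_4+\tfrac43m_3+m_2,\qquad \beta^TV_2\beta=\tfrac23m_4+\tfrac12m_2. \tag{2}$$

**Definition 1.** For $M\in\{V,V_1,V_2\}$ and $r>0$, the set $\mathcal U(M,r)$ consists of those points

$$\hat\theta+rN^{-1/2}\hat M^{1/2}\nu,\qquad \|\nu\|\le1,$$

whose matrix part is positive semi-definite. ∎

The set in [16] is $\mathcal U\big(V,(\chi^2_{d,1-\alpha})^{1/2}\big)$. The semi-definite reformulation given there applies to any radius and any positive definite $\hat M$, so our changes do not affect tractability.

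**Definition 2.** The *margin* of a data-driven set $\mathcal U$ at $y$ is $\sup_{\vartheta\in\mathcal U}\vartheta^T\beta(y)-\hat q(y)$. The set is *safe* if its margin is at least $q(y)-\hat q(y)$ for all $y$. It is *asymptotically safe* if $\liminf_{N\to\infty}\mathbb P(\mathcal U\text{ is safe})\ge1-\alpha$. Margins and safety events are assumed measurable. ∎

The following reduction is the analogue for ellipsoids of the calibration in [14].

**Lemma 1.** *Let $M\succ0$ and $T_M=\sup_{y\ne0}Z^T\beta(y)/\sqrt{\beta(y)^TM\beta(y)}$. As $N\to\infty$, all limit points of $\mathbb P(\mathcal U(M,r)\text{ is safe})$ lie between $\mathbb P(T_M<r)$ and $\mathbb P(T_M\le r)$.*

**Proof.** With probability tending to one, $\hat M\succ0$ and the semi-definiteness condition is redundant, since $\Sigma\succ0$. Safety is then equivalent to

$$\sup_{y\neq0}\frac{\sqrt N(\theta-\hat\theta)^T\beta(y)}{\sqrt{\beta(y)^T\hat M\beta(y)}}\le r.$$

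The left side is a continuous function of $\sqrt N(\theta-\hat\theta)$ and of the positive definite matrix $\hat M$. Hence it converges in distribution to $T_M$. ∎

We also use two classical facts.

**Lemma 2.**

(a) (Kirszbraun [13].) *If finitely many points of two Euclidean spaces satisfy $\|v_p-v_{p'}\|\le\|u_p-u_{p'}\|$ for all $p,p'$, then for every $a$ there is $b$ with $\|v_p-b\|\le\|u_p-a\|$ for all $p$.*

(b) (Gaussian concentration [3].) *Let $S$ be the supremum of a bounded, separable, centered Gaussian process with variances at most $\kappa^2$. Then $\mathbb Ee^{\lambda(S-\mathbb ES)}\le e^{\lambda^2\kappa^2/2}$ for all $\lambda$.* ∎

## 3 Gaussian processes with increments bounded by an indefinite form

For a random vector $u$, write $\operatorname{Var}u=\mathbb E\|u-\mathbb Eu\|^2$.

**Theorem 1.** *Let $(X_p)_{p\in I}$ be a centered Gaussian process on a finite set. Let $u_p\in\mathbb R^k$ and $v_p\in\mathbb R^m$ satisfy*

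$$\mathbb E(X_p-X_{p'})^2\le\|u_p-u_{p'}\|^2-\|v_p-v_{p'}\|^2\qquad\text{for all }p,p'\in I. \tag{3}$$

*Then every random index $P$, which may depend on $X$, satisfies*

$$\mathbb EX_P\le\sqrt{k\,(\operatorname{Var}u_P-\operatorname{Var}v_P)}.$$

**Proof.** Fix $\lambda,S,\varepsilon>0$. For $s\ge0$ define

$$J(a,b,s)=\frac1\lambda\,\mathbb E\ln\sum_{p}\exp\Big(\lambda\big[\sqrt sX_p-\tfrac12\|u_p-a\|^2+\tfrac12\|v_p-b\|^2\big]\Big),\qquad K(a,s)=\min_bJ(a,b,s).$$

The function $J+\frac12\|a\|^2-\frac12\|b\|^2$ is convex and Lipschitz in $(a,b)$, uniformly in $s$. So the minimizing $b$ is unique and bounded, and $K$ is continuous. By the implicit function theorem, $K$ is smooth for $s>0$. Moreover, $K\to-\infty$ as $\|a\|\to\infty$, uniformly for $s\le S$. Therefore

$$K(a,s)-(k/2+\varepsilon)s$$

attains its maximum over $\mathbb R^k\times[0,S]$ at some point $(a_0,s_0)$. We claim that $s_0=0$.

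Suppose that $s_0>0$. At $(a_0,s_0)$ we then have

$$\partial_sK\ge k/2+\varepsilon,\qquad \nabla_a^2K\preceq0. \tag{4}$$

Evaluate everything below at this point and its minimizing $b$. Let $\pi$ be the random probability vector proportional to the summands in $J$. Let $C$ be $\lambda$ times the expected covariance matrix of $(u_p,v_p)$ under $\pi$. Since $C\succeq0$, its blocks can be written as $UU^T$, $UY^T$ and $YY^T$.

Gaussian integration by parts and (3) give

$$\partial_sK=\partial_sJ=\frac\lambda4\sum_{p,p'}\mathbb E[\pi_p\pi_{p'}]\,\mathbb E(X_p-X_{p'})^2\le\tfrac12\big(\|U\|_F^2-\|Y\|_F^2\big). \tag{5}$$

The second derivatives of $J$ are $J_{aa}=UU^T-I$, $J_{ab}=-UY^T$ and $J_{bb}=YY^T+I$. The Hessian of $K$ is the Schur complement

$$\nabla_a^2K=UU^T-I-UY^T(I+YY^T)^{-1}YU^T=U(I+Y^TY)^{-1}U^T-I.$$

By (4), the matrix $R=U(I+Y^TY)^{-1/2}$ has spectral norm at most one. It has $k$ rows, so

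$$\|U\|_F^2=\|R\|_F^2+\|RY^T\|_F^2\le k+\|Y\|_F^2.$$

Now (5) gives $\partial_sK\le k/2$, contradicting (4). This proves the claim.

By (3) and Lemma 2(a), $K(a,0)\le\lambda^{-1}\ln|I|$ for every $a$. Hence

$$K(a,S)\le(k/2+\varepsilon)S+\lambda^{-1}\ln|I|\qquad\text{for every }a.$$

Take $a=\mathbb Eu_P$ and keep only the summand $p=P$ in $J$. Since $\mathbb E\|v_P-b\|^2\ge\operatorname{Var}v_P$ for every $b$, we get

$$K(a,S)\ge\sqrt S\,\mathbb EX_P-\tfrac12(\operatorname{Var}u_P-\operatorname{Var}v_P).$$

The difference of variances is nonnegative by (3). Let $\lambda\to\infty$ and $\varepsilon\to0$, and optimize over $S$. ∎

We use the theorem in the following form. Suppose that $\xi_p,\eta_p\in\mathbb R^k$ satisfy

$$\mathbb E(X_p-X_{p'})^2\le(\xi_p-\xi_{p'})^T(\eta_p-\eta_{p'}), \tag{6}$$

and that $\mathbb E\xi_P=0$. Minty's substitution [15], $u=(\xi+\eta)/2$ and $v=(\xi-\eta)/2$, gives

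$$\mathbb EX_P\le\sqrt{k\,\mathbb E[\xi_P^T\eta_P]}. \tag{7}$$

**Remark 1.** For $v=0$, Theorem 1 follows from the Sudakov–Fernique inequality with means. The new feature is the subtraction of $\operatorname{Var}v_P$. The smoothing and the identity in (5) are standard; see [4]. Derivative information at a contact point has been used for nonconvex spin glasses in [17]. ∎

## 4 Safe uncertainty sets of radius about $\sqrt{2n}$

For $t\ge0$, let $\phi_{y,t}=f_y^2+tf_y$, and define $b_1,b_2\ge0$ by

$$b_1(y,t)^2=\tfrac43m_4+\tfrac83tm_3+2t^2m_2,\qquad b_2(y,t)^2=\tfrac43m_4+t^2m_2.$$

By (2), $b_i(y,1)^2=2\beta(y)^TV_i\beta(y)$. We first treat a fixed value of $t$.

**Lemma 3.** *Let $\kappa>0$ and $S_i=\sup\{\mathbb G(\phi_{y,t}):b_i(y,t)\le\kappa\}$.*

(i) *We have $\mathbb ES_1\le\kappa\sqrt{n+1}$.*

(ii) *If $m_3\equiv0$ or $t=0$, then $\mathbb ES_2\le\kappa\sqrt n$.*

**Proof.** By continuity it suffices to maximize over a finite set of vectors $y$, which in (ii) we take to be symmetric. Let $y^*$ be a maximizer, and let $\sigma^*$ be an independent uniform sign. We use the identity

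$$\tfrac43(F-H)(F^3-H^3)=(F^2-H^2)^2+\tfrac13(F-H)^4, \tag{8}$$

which underlies a case of the Stroock–Varopoulos inequality.

(i) Let $\tau=t/2$. For $p=(y,\sigma)$ with $\sigma=\pm1$, put $F_p=\sigma(f_y+\tau)$ and $X_p=\mathbb G(F_p^2)=\mathbb G(\phi_{y,t})$. Define two vectors in $\mathbb R^{n+1}$ by

$$\xi_p=\sigma(y,\tau),\qquad \eta_p=\tfrac43\big(\mathbb E[F_p^3(x-\mu)],\ \mathbb EF_p^3-\sigma\tau^3\big).$$

Checking equal and opposite signs separately gives

$$(\xi_p-\xi_{p'})^T(\eta_p-\eta_{p'})=\tfrac43\mathbb E\big[(F_p-F_{p'})(F_p^3-F_{p'}^3)\big]-\tfrac13\big(\mathbb E[F_p-F_{p'}]\big)^4.$$

By (8) and Jensen's inequality, this is at least $\mathbb E(F_p^2-F_{p'}^2)^2$. So (6) holds. Also

$$\xi_p^T\eta_p=\tfrac43(\mathbb EF_p^4-\tau^4)=b_1(y,t)^2\le\kappa^2.$$

Apply (7) to $P=(y^*,\sigma^*)$.

(ii) The processes $\mathbb G(f_y^2)$ and $t\mathbb G(f_y)$ are uncorrelated, hence independent. So the law of $X_y=\mathbb G(f_y^2+\sigma^*tf_y)$ given $\sigma^*$ does not depend on $\sigma^*$, and $X$ is a centered Gaussian process. By (8), condition (6) holds with

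$$\xi_y=y,\qquad\eta_y=\tfrac43\mathbb E[f_y^3(x-\mu)]+t^2\Sigma y.$$

Here $\xi_y^T\eta_y=b_2(y,t)^2$. Apply (7) to $P=\sigma^*y^*$, for which $X_P=\mathbb G(\phi_{y^*,t})$. ∎

**Remark 2.** The case $t=0$ shows that, for every distribution,

$$\mathbb E\sup_{y\ne0}\frac{\mathbb G(f_y^2)}{\sqrt{m_4(y)}}\le\sqrt{\frac{4n}{3}}.$$

For normal data the supremum is $1/\sqrt3$ times the largest eigenvalue of a Gaussian orthogonal ensemble matrix, whose mean is $(2+o(1))\sqrt n$. Thus the normal distribution is asymptotically the worst one. ∎

We now prove the main result of this section. Let

$$r_{n,\alpha}=\sqrt2\Big(\sqrt{n+1}+\sqrt{2\ln(25n^3)}+\sqrt{2\ln(1/\alpha)}+1\Big).$$

**Theorem 2.** *Let $n\ge3$.*

(I) *$\mathcal U(V_1,r_{n,\alpha})$ is asymptotically safe for every distribution with finite fourth moments and $\Sigma\succ0$.*

(II) *If in addition $m_3\equiv0$, then $\mathcal U(V_2,r_{n,\alpha})$ is asymptotically safe.*

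(III) *If $V\succ0$, $m_3\equiv0$ and $m_4\ge3m_2^2$, then $\mathcal U(V,r_{n,\alpha})$ is asymptotically safe.*

**Proof.** (I) and (II). Let $i=1$ or $i=2$, respectively, and write $b=b_i$. Both $\phi_{y,t}$ and $b(y,t)$ are homogeneous of degree two in $(y,t)$. Hence $T_{V_i}\le\sqrt2\,T$, where

$$T=\sup\{\mathbb G(\phi_{y,t}):t\ge0,\ b(y,t)=1\}.$$

We reduce this supremum to $25n^3$ values of $t$.

Note that

$$b_1^2=\tfrac43\mathbb E\phi_{y,t}^2+\tfrac23t^2m_2=\tfrac49m_4+2\,\mathbb E\big(tf_y+\tfrac23f_y^2\big)^2.$$

It follows, and is immediate in case (II), that $b(y,t)=1$ implies

$$\|\phi_{y,t}\|_{L_2}\le1,\qquad\|f_y\|_{L_4}\le\sqrt{3/2},\qquad t\|f_y\|_{L_2}\le\sqrt{3/2}. \tag{9}$$

Furthermore, $b$ is a Hilbert norm of the pair $(A,B)=(f_y^2,tf_y)\in L_2\times L_2$. This norm is at most $\frac2{\sqrt3}\|A\|_{L_2}+\sqrt2\|B\|_{L_2}$.

By John's ellipsoid theorem, there is a Euclidean norm $|\cdot|$ with $|y|\le\|f_y\|_{L_4}\le\sqrt n\,|y|$. Choose coordinates in which

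$$m_2(y)=\sum_ly_l^2,\qquad|y|^2=\sum_l\rho_l^2y_l^2,\qquad\rho_l>0.$$

The functions $h_l(t)=t/(\rho_l+t)$ increase from $0$ toward $1$. Put $\delta=1/(25n^2)$, and define $t_j$ by $\sum_lh_l(t_j)=j\delta$ for $0\le j<25n^3$. For every $t\geq 0$ there is $j$ with $0\le h_l(t)-h_l(t_j)\le\delta$ for all $l$.

Let $b(y,t)=1$ and take such a $j$. Set $z_l=(\rho_l+t)y_l$ and $y_l'=z_l/(\rho_l+t_j)$. By (9), $\|z\|\le\sqrt6$. We have $\rho_ly_l=(1-h_l(t))z_l$ and $ty_l=h_l(t)z_l$, and likewise for $(y',t_j)$. Therefore, with $e=0.1\,n^{-3/2}\ge\sqrt{6n}\,\delta$,

$$\|f_y-f_{y'}\|_{L_4}\le e,\qquad\|tf_y-t_jf_{y'}\|_{L_2}\le e.$$

Hölder's inequality and (9) give $\|f_y^2-f_{y'}^2\|_{L_2}\le3e$. Consequently,

$$\|\phi_{y,t}-\phi_{y',t_j}\|_{L_2}\le4e,\qquad b(y',t_j)\le\kappa:=1+5e.$$

Let $S^{(j)}=\sup\{\mathbb G(\phi_{y,t_j}):b(y,t_j)\le\kappa\}$ and $\Gamma=\sup\{\mathbb G(\phi):\operatorname{Var}\phi\le1\}$. We have shown that

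$$T\le\max_jS^{(j)}+4e\Gamma.$$

Here $\mathbb E\Gamma\le\sqrt d\le n$. Lemmas 3 and 2(b) give

$$\mathbb ET\le\kappa\Big(\sqrt{n+1}+\sqrt{2\ln(25n^3)}\Big)+4en\le\sqrt{n+1}+\sqrt{2\ln(25n^3)}+1,$$

where the last step uses $n\ge3$. Applying Lemma 2(b) to $T$ yields

$$\mathbb P(T_{V_i}\ge r_{n,\alpha})\le\alpha. \tag{10}$$

Lemma 1 completes the proof.

(III) By (2), the assumptions give $\beta(y)^TV\beta(y)\ge\beta(y)^TV_1\beta(y)$ for all $y$. So $T_V\le\max\{T_{V_1},0\}$, and (10) and Lemma 1 apply. ∎

The moment conditions in (III) hold whenever $x-\mu$ is a mixture of centered normal vectors. This includes Student distributions with more than four degrees of freedom.

Theorem 2, like the construction in [16], keeps $n$ fixed as $N$ grows. For light tails the two may grow together.

**Theorem 3.** *Fix $L,\varepsilon>0$. Consider a sequence of distributions with $\mathbb E\exp\big(f_y^2/(L^2m_2(y))\big)\le2$ for all $y\ne0$. If $n\to\infty$ and $N/n\to\infty$, then $\mathcal U\big(V_1,(1+\varepsilon)\sqrt{2n}\big)$ is safe with probability tending to one.*

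**Proof.** Appendix A.1. ∎

## 5 Lower bounds for arbitrary data-driven uncertainty sets

Let $g\sim N(0,I_n)$. Let $A$ be an independent symmetric matrix whose entries on and above the diagonal are independent centered normals, with variance two on the diagonal and one elsewhere. For normal data with $\Sigma=I$, the process $Z^T\beta(y)$ has the law of $y^TAy+g^Ty$.

**Lemma 4.** *For fixed $v>0$ and $\varepsilon\in(0,1)$, as $n\to\infty$,*

$$\delta_n(v,\varepsilon):=\mathbb P\Big(\max_{\|\omega\|=1}\big(v\,\omega^TA\omega+\sqrt v\,g^T\omega\big)<(1-\varepsilon)\sqrt{n(4v^2+v)}\Big)\longrightarrow0.$$

**Proof.** There is an orthonormal basis starting with $g/\|g\|$ in which $A$ is tridiagonal, with $N(0,2)$ diagonal entries and subdiagonal entries distributed as $\chi_{n-1},\chi_{n-2},\dots$; see [9]. In this basis take $\omega$ proportional to $(1,c,\dots,c^{k-1},0,\dots,0)$, where $c=2v/\sqrt{4v^2+v}<1$. For fixed $k$, the objective divided by $\sqrt n$ converges in probability. As $k\to\infty$, its limit tends to

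$$2vc+\sqrt{v(1-c^2)}=\sqrt{4v^2+v}.\qquad∎$$

Part (II) of the next theorem shows that no set can avoid a margin of this size, even in a typical direction.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$.*

(I) *For normal data and $M\in\{V,V_1,V_2\}$,*

$$\lim_{n\to\infty}\limsup_{N\to\infty}\mathbb P\big(\mathcal U(M,(1-\varepsilon)\sqrt{2n})\text{ is safe}\big)=0.$$

(II) *Let $B\subset\mathbb R^d$ be a closed ball of positive radius on which $\Sigma\succ0$. Let $\mathcal U_N$ be any data-driven sets that are asymptotically safe for each normal distribution with $\theta\in B$. For $v>0$, let $\Phi_N$ be the fraction of unit vectors $\omega$ for which the margin at $y=\sqrt v\,\hat\Sigma^{-1/2}\omega$ is at least*

$$(1-\varepsilon)\sqrt{n(4v^2+v)/N}. \tag{11}$$

*If $\theta$ is uniform on $B$ and the data are normal given $\theta$, then*

$$\liminf_{N\to\infty}\mathbb E\Phi_N\ge1-\alpha-\delta_n(v,\varepsilon).$$

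**Proof.** (I) The law of $T_M$ is invariant under linear changes of variables, so assume $\Sigma=I$. If $\|y\|^2=v$, then $\beta(y)^TM\beta(y)\le2v^2+v$ by (2). Choose $v$ so large that

$$(1-\varepsilon/2)\sqrt{\frac{4v^2+v}{2v^2+v}}>(1-\varepsilon)\sqrt2.$$

By Lemma 1, the inner limit is at most $\delta_n(v,\varepsilon/2)$. Now use Lemma 4.

(II) Put

$$g_N=\sqrt N\,\hat\Sigma^{-1/2}(\mu-\hat\mu),\qquad A_N=\sqrt N\,\hat\Sigma^{-1/2}(\Sigma-\hat\Sigma)\hat\Sigma^{-1/2}.$$

In the normal model, $\hat\theta$ is the maximum likelihood estimator and $V_0$ is the inverse Fisher information. The Bernstein–von Mises theorem [20, Section 10.2] states that the conditional law of $\sqrt N(\theta-\hat\theta)$ given the sample approaches $N(0,\hat V_0)$ in total variation, in probability. Hence the conditional law of $(g_N,A_N)$ approaches the law of $(g,A)$ in the same sense.

For $y=\sqrt v\,\hat\Sigma^{-1/2}\omega$ we have

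$$\sqrt N\big(q(y)-\hat q(y)\big)=v\,\omega^TA_N\omega+\sqrt v\,g_N^T\omega.$$

Let $\omega^*$ maximize the right side over the unit sphere. It is almost surely unique, because the maximum is convex in $g_N$ and therefore differentiable almost everywhere.

If $\mathcal U_N$ is safe, then either the maximum is below $(1-\varepsilon)\sqrt{n(4v^2+v)}$, or $\omega^*$ belongs to the set measured by $\Phi_N$. That set is determined by the sample. Under the limiting law, $\omega^*$ is uniform by rotational invariance. Thus

$$\mathbb P(\mathcal U_N\text{ is safe})\le\delta_n(v,\varepsilon)+\mathbb E\Phi_N+o(1).$$

By Fatou's lemma, the limit inferior of the left side is at least $1-\alpha$. ∎

**Remark 3.** For normal data and $y^T\hat\Sigma y=v$, the margin of $\mathcal U(V_2,r_{n,\alpha})$ multiplied by $\sqrt N$ converges to

$$r_{n,\alpha}\sqrt{(4v^2+v)/2}=(1+o(1))\sqrt{n(4v^2+v)}.$$

So this single ellipsoid matches (11), to leading order in $n$, at every risk level $v$. ∎

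## 6 The unmodified ellipsoid

For the matrix $V$ of [16] and general distributions, standard chaining gives the right order.

**Proposition 1.** *There is an absolute constant $C$ such that $\mathcal U\big(V,C\sqrt n+\sqrt{2\ln(1/\alpha)}\big)$ is asymptotically safe whenever $V\succ0$.*

**Proof.** Let $w_y$ be the unit vector in the direction $V^{1/2}\beta(y)$, and let $H_y=\{z:z^Tw_y>0\}$. Which of $k\ge n$ given points lie in $H_y$ is decided by the signs of $k$ quadratic polynomials in $y$. By Warren's theorem [22], there are at most $(Ck/n)^n$ sign patterns. So the sets $H_y$ have VC dimension $O(n)$.

By Haussler's theorem [12], at most $(C/\delta)^{Cn}$ of them have pairwise symmetric differences of standard Gaussian measure at least $\delta$. The measure of $H_y\triangle H_{y'}$ is the angle between $w_y$ and $w_{y'}$ divided by $\pi$. Dudley's entropy integral [3] now gives $\mathbb ET_V=O(\sqrt n)$. Apply Lemmas 2(b) and 1. ∎

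The constant, however, cannot be $\sqrt2$.

**Proposition 2.** *There are symmetric distributions on $\mathbb R^n$ with $V\succ0$ for which*

$$\lim_{n\to\infty}\limsup_{N\to\infty}\mathbb P\big(\mathcal U(V,\sqrt{2.16\,n})\text{ is safe}\big)=0.$$

**Proof.** With probability $\delta$ let $x$ be standard normal, and otherwise let it be uniform on $\{\pm\sqrt n\,e_1,\dots,\pm\sqrt n\,e_n\}$. The normal component ensures $V\succ0$. Let $\Pi$ project orthogonally to the all-ones vector, and let $\circ$ denote the Hadamard product. Comparing covariances shows that, in law,

$$\mathbb G(f_y^2)=\sqrt{(1-\delta)n}\;g^T\Pi(y\circ y)+\sqrt\delta\,y^TAy.$$

Scaling $y$ to infinity gives $T_V\ge\mathbb G(f_y^2)/\sqrt{\operatorname{Var}f_y^2}$ for every $y\ne0$.

Let $s\in\{\pm1\}^n$ maximize $s^TAs$, and call the maximum $D$. For $h$ with $\Pi h=h$ and small $\delta$, take

$$y_l=s_l\big(1+h_l\sqrt{\delta/n}\big)^{1/2}.$$

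As $\delta\to0$ with $(g,A)$ fixed, the ratio above tends to $(g^Th+D)/\sqrt{\|h\|^2+2n^2}$. If $D>0$, the choice $h=2n^2\Pi g/D$ makes the square of this limit equal to

$$\|\Pi g\|^2+\frac{D^2}{2n^2}.$$

Now $\|\Pi g\|^2/n\to1$ and $D/(2n^{3/2})\to P_*$ in probability, where $P_*$ is the ground-state constant of the Sherrington–Kirkpatrick model [2]. Appendix A.2 shows that $P_*>0.762$, so $1+2P_*^2>2.16$. Choosing $\delta$ sufficiently small for each $n$ gives $\mathbb P(T_V>\sqrt{2.16\,n})\to1$. Apply Lemma 1. ∎

We do not determine the best constant in Proposition 1, and we do not claim that the weight $1/3$ in $V_1$ is the least possible.

## 7 Application to the mean–variance portfolio problem

For a portfolio $w$ and risk aversion $\lambda>0$, we have

$$\mu^Tw-\lambda w^T\Sigma w=-q(-\lambda w)/\lambda.$$

A safe set therefore bounds the true objective from below for all portfolios and all risk aversions at once. The table compares the two radii for $\alpha=0.05$.

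| Number of assets $n$ | Radius in [16] | $r_{n,\alpha}$ |
|---|---|---|
| 30 | 23.4 | 20.1 |
| 100 | 72.9 | 27.3 |
| 500 | 355.8 | 45.9 |

The lower-order terms of $r_{n,\alpha}$ are not optimized, and for small $n$ the chi-square radius is smaller. For normal returns $V_1=V$, so the large-sample margin shrinks by a factor asymptotic to $\sqrt n/2$. By Theorem 4(I), no smaller radius improves this factor to leading order.

## Appendix A. Proofs

### A.1 Proof of Theorem 3

The construction is affinely equivariant, so assume $\mu=0$ and $\Sigma=I$. Write $\mathbb E_N$ for the sample average, and put $s(y)^2=\beta(y)^TV_1\beta(y)$. Constants $C$ depend only on $L$.

Each member of $\mathcal F=\{\phi_{y,1}/s(y):y\ne0\}$ has the form $\phi=af_\omega^2+cf_\omega$, with $\|\omega\|=1$ and

$$\tfrac23\operatorname{Var}\phi+\tfrac13(2a^2+c^2)=1. \tag{12}$$

In particular $0\le a,c\le2$. For $\delta>0$, choose a $\delta$-net $\mathcal F_\delta\subset\mathcal F$ in the parameters $(\omega,a,c)$, with $\ln|\mathcal F_\delta|\le C_\delta n$.

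The standard sub-Gaussian bounds [21, Chapter 4] give

$$\|\hat\mu\|+\|\mathbb E_Nxx^T-I\|\le C\sqrt{n/N}$$

with probability tending to one, where the matrix norm is spectral. On this event, every $\phi\in\mathcal F$ and its net point $\phi'$ satisfy

$$|(\mathbb E-\mathbb E_N)(\phi-\phi')|\le C\delta\sqrt{n/N},\qquad(\mathbb E+\mathbb E_N)|\phi-\phi'|\le C\delta. \tag{13}$$

**Step 1: the estimation error.** We use Lindeberg's replacement method, as in [5]. Put $K=C_\delta/\delta$ and

$$\xi_i=K\sqrt{n/N}\,\big(\mathbb E\phi-\phi(x_i)\big)_{\phi\in\mathcal F_\delta}.$$

Each coordinate has sub-exponential norm at most $\eta=CK\sqrt{n/N}\to0$. The same holds for centered Gaussian vectors with the same covariance.

Let $\Lambda(z)=\ln\sum_\phi e^{z_\phi}$ and $H(z)=h(\Lambda(z)/(Kn))$. Here $h:\mathbb R\to[0,1]$ is smooth, vanishes below $\sqrt2+2\delta$, and equals one above $\sqrt2+3\delta$. Let $\langle\cdot\rangle_z$ average over coordinates with weights proportional to $e^{z_\phi}$. The derivatives of $\Lambda$ along a line are cumulants under these weights. Hence, for $0\le\tau\le1$,

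$$\Big|\frac{d^3}{d\tau^3}H(z+\tau\xi)\Big|\le\frac{C'}{n}\langle|\xi|^3\rangle_{z+\tau\xi}\le\frac{C'}n\langle|\xi|^3e^{|\xi|}\rangle_z\,\langle e^{|\xi|}\rangle_z,$$

where $C'$ depends only on $\delta$. If $z$ is independent of $\xi$, the Cauchy–Schwarz and Jensen inequalities bound the expectation by $O(\eta^3/n)$. Replacing the $N$ vectors $\xi_i$ one at a time by Gaussian vectors therefore changes $\mathbb EH(\sum_i\xi_i)$ by

$$O(N\eta^3/n)=O\big(\sqrt{n/N}\big).$$

After the replacement, $\Lambda\le K\sqrt n\,T_{V_1}+C_\delta n$. By (10) with $\alpha=1/n$, this is at most $Kn(\sqrt2+2\delta)$ with probability tending to one. Since $\Lambda$ dominates every coordinate, it follows that

$$\max_{\phi\in\mathcal F_\delta}(\mathbb E-\mathbb E_N)\phi\le(\sqrt2+3\delta)\sqrt{n/N}$$

with probability tending to one.

Finally, $(q(y)-\hat q(y))/s(y)=(\mathbb E-\mathbb E_N)\phi+a(\omega^T\hat\mu)^2$. Using (13), and recalling that $\delta$ is arbitrary, we obtain

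$$\sup_{y\ne0}\frac{q(y)-\hat q(y)}{s(y)}\le(1+o_{\mathbb P}(1))\sqrt{2n/N}. \tag{14}$$

**Step 2: the margin.** We must account for the estimated shape and for the semi-definiteness condition. Fix $R\ge1$. Given $y$, let $\gamma=\beta(y)/s(y)$ and $\bar\phi=\phi-\mathbb E\phi$, and let $w$ be $\bar\phi$ clipped to $[-R,R]$. Put

$$\zeta=\big(x-\hat\mu,\ \operatorname{svec}((x-\hat\mu)(x-\hat\mu)^T-\hat\Sigma)\big),\qquad\Delta=\tfrac23\mathbb E_N[w\zeta]+\tfrac13\hat V_0\gamma.$$

Since $\hat V=\mathbb E_N\zeta\zeta^T$, the Cauchy–Schwarz inequality gives $\Delta^Tz\le\ell\,(z^T\hat V_1z)^{1/2}$ for all $z$, where

$$\ell^2=\tfrac23\mathbb E_Nw^2+\tfrac13\gamma^T\hat V_0\gamma.$$

So $\Delta=\hat V_1^{1/2}\nu$ for some $\nu$ with $\|\nu\|\le\ell$. As $|w|\le R$, the matrix part of $\Delta$ has spectral norm at most $CR$.

Both $w^2$ and $w\bar\phi$ are $2R$-Lipschitz functions of $\bar\phi$, and both have sub-exponential norm at most $CR$. Bernstein's inequality, a union bound over $\mathcal F_\delta$, and (13) show that their sample averages converge in probability to their means, uniformly on $\mathcal F$. We also have, uniformly,

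$$\mathbb E_N|\zeta^T\gamma-\bar\phi|=o_{\mathbb P}(1),\qquad\gamma^T\hat V_0\gamma=2a^2+c^2+o_{\mathbb P}(1).$$

Moreover, $\mathbb Ew^2\le\operatorname{Var}\phi$ and $\mathbb E[w\bar\phi]\ge\operatorname{Var}\phi-\mathbb E|\bar\phi|^3/R$. By (12), uniformly in $y$,

$$\ell\le1+o_{\mathbb P}(1),\qquad\Delta^T\gamma\ge1-C/R-o_{\mathbb P}(1).$$

With probability tending to one, all the points $\hat\theta+(1+\varepsilon/2)\sqrt{2n/N}\,\Delta$ therefore lie in the ellipsoid. Their matrix parts are positive definite, because $R\sqrt{n/N}\to0$. For large fixed $R$, they give a margin of at least $(1+\varepsilon/4)\sqrt{2n/N}\,s(y)$ at every $y$. Comparison with (14) proves the theorem. ∎

### A.2 The bound $P_*>0.762$

Theorem 1 and Corollary 2 of [2] state that

$$P_*=\inf_\gamma\sup_u\Big\{\mathbb E\Big|W_1+\int_0^1\gamma(t)u_t\,dt\Big|-\frac12\int_0^1\gamma(t)\big(\mathbb Eu_t^2+t\big)dt\Big\}.$$

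Here $W$ is a Brownian motion, $\gamma$ ranges over nonnegative, nondecreasing, integrable functions, and $u$ is progressively measurable with $|u_t|\le1$.

We insert a martingale, in the manner of [1]. The one we use is a time change of the diffusion in [10]. Let $\tau(t)=\sin(\pi t/2)$ and

$$Y=\int_0^1\sqrt{\tau'(t)}\,dW_t,\qquad u_t=\mathbb E[\operatorname{sgn}Y\mid W_s,\ s\le t].$$

Two conditionally independent copies of $Y$ have correlation $\tau(t)$, so $\mathbb Eu_t^2=\frac2\pi\arcsin\tau(t)=t$. Bound the absolute value from below by $u_1$ times its argument. Since $\mathbb E[u_1u_t]=t$, the terms containing $\gamma$ cancel. Hence

$$P_*\ge\mathbb E[u_1W_1]=\int_0^1\sqrt{\cos(\pi t/2)}\,dt=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}=0.7627\ldots$$

For comparison, the numerical value of $P_*$ is about $0.7632$ [6]. ∎
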